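# Matching Upper and Lower Bounds for Regularized Least Squares Regression with an Arbitrary Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

We strengthen the oracle inequality of Steinwart, Hush, and Scovel for least squares regression with the penalty $\lambda\|f\|_H^q$, and we prove a converse. The new inequality holds for every $q>0$, has a leading constant arbitrarily close to one, and replaces independence by a Bernstein inequality for single functions. For independent data and a class of kernels that includes the Sobolev kernels, the converse determines the order of the worst-case excess risk as a function of $q$ and $\lambda$, with no logarithmic gap. In particular, if the eigenvalues decay like $i^{-1/p}$, the usual learning rate is attainable if and only if $q\ge 2p/(1+p)$. Below this threshold we find the exact, polynomially slower rate, which no data-dependent choice of $\lambda$ improves.

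## 1 Introduction

Let $D=(z_1,\dots,z_n)$ be a sample of pairs $z_i=(x_i,y_i)$, each having the unknown distribution $P$ on $X\times[-M,M]$. For the loss $L(y,t)=(y-t)^2$, we write $\mathcal R_{L,P}$ for the risk, $\mathcal R_{L,D}$ for the empirical risk, and $f_P^*:X\to[-M,M]$ for the regression function. The quality of a predictor $f$ is measured by its excess risk

$$\mathcal E(f):=\mathcal R_{L,P}(f)-\mathcal R_{L,P}(f_P^*)=\|f-f_P^*\|_{L_2(P_X)}^2 .$$

We study the learning methods

$$f_{D,\lambda}\in\arg\min_{f\in H}\big(\lambda\|f\|_H^q+\mathcal R_{L,D}(f)\big),\tag{1}$$

where $H$ is the reproducing kernel Hilbert space (RKHS) of a kernel $k$, and $\lambda,q>0$. Predictions are made with $\widehat f_{D,\lambda}$, where the hat denotes clipping at $\pm M$. The benchmark is $A_q(\lambda):=\inf_{f\in H}(\lambda\|f\|_H^q+\mathcal E(f))$.

Steinwart, Hush, and Scovel [22] analyzed (1) for independent observations and $q\ge1$. They assumed that the eigenvalues of the integral operator of $k$ on $L_2(P_X)$ satisfy

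$$\mu_i\le a\,i^{-1/p},\qquad i\ge1,\tag{2}$$

for some $p\in(0,1)$, and that, for some $s\in(0,1]$,

$$\|f\|_\infty\le C\|f\|_H^s\|f\|_{L_2(P_X)}^{1-s},\qquad f\in H.\tag{3}$$

Their Theorem 1 states that, with probability at least $1-3e^{-\tau}$,

$$\mathcal E(\widehat f_{D,\lambda})\le 9A_q(\lambda)+c_{p,q}\Big(\frac{a^{pq}M^{2q}}{\lambda^{2p}n^q}\Big)^{\frac1{q-2p+pq}}+\frac{120C^2M^{2-2s}\tau}{n}\Big(\frac{A_q(\lambda)}{\lambda}\Big)^{\frac{2s}q}+\frac{3516M^2\tau}n.\tag{4}$$

If $s=p$ and, for some $\beta\in(0,1]$,

$$A_2(\lambda)\le c_0\lambda^\beta,\qquad\lambda>0,\tag{5}$$

this gives the rate $n^{-\beta/(\beta+p)}$ for every $q\ge1$.

Most later work concerns $q=2$. Clipping and bounded labels were dispensed with, under embedding assumptions, in [5, 26]. Bounds in expectation that need no embedding were obtained for a randomized clipped method in [10] and for clipped linear least squares in [17]. Two-sided bounds for the unclipped method with deterministic $\lambda$ appear in [15], and lower bounds for kernel interpolation in [4, 7, 14, 19].

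For other exponents, the number

$$q_*:=\frac{2p}{1+p}$$

has appeared in sufficient conditions. Van de Geer [25, Chapter 10] treats $q>q_*$ for fixed designs under an entropy assumption. Mendelson and Neeman [16] treat $q=q_*$ without clipping, assuming uniformly bounded eigenfunctions and adding logarithmic factors to the penalty. We know of no earlier work that shows that $q_*$ cannot be lowered, or that identifies the rates below it.

For dependent data, Hang et al. [8] derived an oracle inequality from a general Bernstein inequality and $\|\cdot\|_\infty$-covering numbers. For Sobolev spaces it yields the exponent $\beta/(\beta+p+\beta p)$ instead of $\beta/(\beta+p)$. The rates of the independent case are known for certain processes when $q=2$ and $f_P^*\in H$, see e.g. [11, 24].

Our aim is to make (4) two-sided and to cover all exponents. We extend it to every $q>0$ and to the processes of [8], and we lower the constant 9 to any number larger than 1. We then show that the new bound describes the true behavior of (1). It follows that the learning rate is independent of $q$ precisely on $[q_*,\infty)$.

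The upper bound uses a PAC-Bayesian argument with Gaussian perturbations, a technique we take from [2, 18]. Its combination with Bernstein inequalities for dependent data appears in [1], and the log-determinant it produces is familiar from Gaussian process regression [6, 12]. We remove the perturbation by clipping at two different levels. For the lower bound, the difficulty is that $f_{D,\lambda}$ is a ridge estimator whose ridge parameter depends on the labels and may be arbitrarily small, and that clipping might hide its variance. We deal with this by viewing the regularization path as a curve of orthogonal projections whose length is polynomial in $n$.

Section 2 states and discusses the results. The upper bounds are proved in Section 3 and the lower bound in Section 4.

## 2 Results

Throughout, $k$ is a measurable kernel with $\sup_xk(x,x)\le1$ and separable RKHS $H$. Problem (1) has a solution for every $q>0$, since it reduces to minimizing a continuous coercive function on the span of the $k(x_i,\cdot)$. For $q<1$ there may be several solutions. Our results hold for each of them, with a measurable selection understood when we take expectations. We write $\mathbb E_D$ for the sample average and $\sim$ for equality up to constant factors.

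The following notion is Assumption 1 of [8], with its constants absorbed into $m$.

**Definition 1** *Let $m>0$ and $\kappa\ge1$. We call $D$ an $(m,\kappa)$-sample of $P$ if every $z_i$ has distribution $P$ and, for all $t>0$ and all bounded measurable $u\ne0$ with $\mathbb E_Pu=0$,*

$$\Pr(\mathbb E_Du\ge t)\le\kappa\exp\Big(-\frac{mt^2}{\mathbb E_Pu^2+\|u\|_\infty t}\Big).$$

Independent observations form an $(n/2,1)$-sample. A stationary Markov chain on a standard Borel space with absolute $L_2$-spectral gap $g$ forms a $(gn/10,1)$-sample by [9, Theorem 1.1]. Examples of mixing processes are collected in [8, Section 3].

For $\varepsilon\in(0,1)$ and $c_p:=\int_0^\infty\ln(1+x^{-1/p})\,dx<\infty$, we define

$$\lambda_*:=2\Big(\frac{600\,c_pa^pM^2}{\varepsilon m}\Big)^{\frac1{1+p}},\qquad \Psi_q(\lambda):=\sup_{R\ge0}\Big(\min\{8M^2,\lambda_*R^{q_*}\}-\lambda R^q\Big).$$

Our oracle inequality reads as follows.

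**Theorem 2** *Let $D$ be an $(m,\kappa)$-sample of $P$, and assume (2) for some $a>0$ and $p\in(0,1)$. Fix $\varepsilon\in(0,1)$, $\tau\ge1$, and $f_0\in H$. Then, with probability at least $1-3\kappa e^{-\tau}$, we have for all $q>0$ and $\lambda>0$ simultaneously*

$$(1-\varepsilon)\mathcal E(\widehat f_{D,\lambda})\le\lambda\|f_0\|_H^q+(1+\varepsilon)\mathcal E(f_0)+\Psi_q(\lambda)+\frac{(1036M^2+4\|f_0\|_\infty^2)\tau}{\varepsilon m}.\tag{6}$$

*Moreover, for all $q>0$ and $\lambda>0$,*

$$(1-\varepsilon)\,\mathbb E\,\mathcal E(\widehat f_{D,\lambda})\le A_q(\lambda)+\Psi_q(\lambda)+\frac{2000\kappa M^2}{\varepsilon m}.\tag{7}$$

The term $\Psi_q$ behaves differently on the two sides of $q_*$. If $q>q_*$, only radii with $R^{q-q_*}\le\lambda_*/\lambda$ contribute to the supremum, and hence

$$\Psi_q(\lambda)\le\lambda_*\Big(\frac{\lambda_*}\lambda\Big)^{\frac{q_*}{q-q_*}}=c'_{p,q}\Big(\frac{a^{pq}M^{2q}}{\lambda^{2p}(\varepsilon m)^q}\Big)^{\frac1{q-2p+pq}}.\tag{8}$$

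If $q\le q_*$, the inequality $\min\{u,v\}\le u^{1-q/q_*}v^{q/q_*}$ shows that

$$\Psi_q(\lambda)=0\qquad\text{for all }\lambda\ge(8M^2)^{1-q/q_*}\lambda_*^{q/q_*}.\tag{9}$$

This threshold is a constant multiple of $m^{-q/(2p)}$.

To recover (4), let $q\ge1$ and let $f_0$ attain $A_q(\lambda)$. Then $\|f_0\|_{L_2(P_X)}\le2M$, so (3) gives $\|f_0\|_\infty^2\le4C^2M^{2-2s}(A_q(\lambda)/\lambda)^{2s/q}$. For independent data, (6) and (8) therefore yield (4) with $(1+\varepsilon)/(1-\varepsilon)$ in place of 9, and with $\varepsilon$-dependent constants in the other terms.

To state the learning rates, we put

$$\alpha:=\frac{2\beta}{2\beta+q(1-\beta)},\qquad\gamma:=\min\Big\{\frac\beta{\beta+p},\ \frac{q\alpha}{2p}\Big\}.$$

The second entry of the minimum increases strictly with $q$, and the two entries agree at $q=q_*$.

**Corollary 3** *In Theorem 2, let $\varepsilon=1/2$ and $m\ge1$, and assume (5). If $q>q_*$, choose $\lambda:=m^{-\gamma/\alpha}$. If $q\le q_*$, let $\lambda$ be the threshold in (9). Then*

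$$\mathbb E\,\mathcal E(\widehat f_{D,\lambda})\le Km^{-\gamma}.$$

*If also (3) holds for some $s<\beta$, then, for all $\tau\ge1$, we have $\mathcal E(\widehat f_{D,\lambda})\le K\tau m^{-\gamma}$ with probability at least $1-3\kappa\exp(-\tau m^{1-\gamma})$. Here $K$ depends only on $q,M,\kappa$ and the constants in the assumptions.*

For $q\ge q_*$ this is the rate $m^{-\beta/(\beta+p)}$, so the extra term $\beta p$ in the exponent of [8] disappears. For independent data, $q\ge q_*$, and $s=p<\beta$, the exponent in the confidence has order $\tau n^{p/(\beta+p)}$. This matches the minimax lower bound [22, Theorem 9], whereas [22, Corollary 6] has $\tau n^{\beta p/(\beta+p)}$.

For $q\le q_*$, the choice of $\lambda$ does not involve $\beta$, but it does involve $p$. Our method of proof also gives a rule that involves neither. It needs no validation set, and the inputs may depend on the past in an arbitrary way. Let $G:=(k(x_i,x_l))_{i,l\le n}$ be the Gram matrix.

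**Theorem 4** *Let $D$ be a random element of $(X\times[-M,M])^n$ such that $\mathbb E(y_i\,|\,z_1,\dots,z_{i-1},x_i)=f^*(x_i)$ for a fixed $f^*:X\to[-M,M]$. Let $\nu_i$ be a regular conditional distribution of $x_i$ given $z_1,\dots,z_{i-1}$, and put $\bar\nu:=\frac1n\sum_i\nu_i$. For $q=2$, let $J$ minimize*

$$\min_{f\in H}\big(2^{-j}\|f\|_H^2+\mathcal R_{L,D}(f)\big)+\frac{15M^2}n\Big(\ln\det\big(\mathrm{Id}+2^jG/n\big)+2j\Big)$$

*over the integers $j\ge1$. If the average $P$ of the distributions of $z_1,\dots,z_n$ satisfies (2) and (5), then*

$$\mathbb E\,\|\widehat f_{D,2^{-J}}-f^*\|_{L_2(\bar\nu)}^2\le Kn^{-\frac\beta{\beta+p}},$$

*where $K$ depends only on $a,p,c_0,\beta,M$.*

For independent, identically distributed data we have $\bar\nu=P_X$. Apart from the term $2j$, the criterion is a rescaled negative log marginal likelihood of a Gaussian process model. For fixed designs such rules are studied in [21].

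We now turn to the converse. Let $(e_i)$ be the $L_2$-normalized eigenfunctions, represented by elements of $H$. The next theorem says that accuracy of order $r$ is possible only if $\lambda$ lies in an explicit window.

**Theorem 5** *Let $\nu$ be a distribution on $X$ for which $\mu_i\sim i^{-1/p}$ with $p\in(0,1)$, and for which (3) holds with $s=p$. Let $\beta\in(0,1]$ satisfy*

$$C_\beta:=\sup_{i\ge1}\mu_i^{\beta/2}\|e_i\|_\infty<\infty.\tag{10}$$

*Let $\mathcal P$ be the set of distributions on $X\times[-M,M]$ that have marginal $\nu$ and satisfy (5) with $c_0=1$. Then, for all $q>0$ and $\delta\in(0,1)$, there are $c>0$ and $n_0$ with the following property. For all $n\ge n_0$ and all $r$ with $n^{-\beta/(\beta+p)}/\ln n\le r\le c$, there is a $P\in\mathcal P$ such that, with $P^n$-probability at least $1-\delta$, every $\lambda>0$ with $\mathcal E(\widehat f_{D,\lambda})\le cr$ satisfies*

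$$c\,n^{-\frac q{2p}}\max\big\{1,\ r^{1-q/q_*}\big\}\ \le\ \lambda\ \le\ c^{-1}r^{1/\alpha}.\tag{11}$$

Condition (10) is automatic for $\beta\ge p$, because (3) gives $\|e_i\|_\infty\le C\mu_i^{-p/2}$. It holds for all $\beta$ if the eigenfunctions are uniformly bounded. Thus Theorem 5 covers the Sobolev examples of [22, Section 2] for $\beta\ge p$, and periodic Sobolev spaces with uniform design for all $\beta$. Together with Theorem 2 it gives the following description of (1).

**Corollary 6** *In the setting of Theorem 5, let $W_n(\lambda):=\sup_{P\in\mathcal P}\mathbb E_{D\sim P^n}\mathcal E(\widehat f_{D,\lambda})$. The following statements hold for all large $n$, with constants independent of $n$ and $\lambda$.*

*i) If $q>q_*$, then, for all $\lambda>0$,*

$$W_n(\lambda)\sim\min\Big\{1,\ \lambda^\alpha+(\lambda^{2p}n^q)^{-\frac1{q-2p+pq}}\Big\}.$$

*ii) If $q\le q_*$, there are $c,K>0$ such that $W_n(\lambda)\sim1$ for $\lambda<cn^{-q/(2p)}$, and $W_n(\lambda)\sim\min\{1,\lambda^\alpha\}$ for $\lambda\ge Kn^{-q/(2p)}$.*

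*iii) For all $q>0$ and $\delta\in(0,1)$, there are $c>0$ and a $P\in\mathcal P$, the latter depending on $n$, such that*

$$P^n\Big(\inf_{\lambda>0}\mathcal E(\widehat f_{D,\lambda})\ge cn^{-\gamma}\Big)\ge1-\delta.$$

Hence $n^{-\gamma}$ is the exact rate of (1), even if $\lambda$ is chosen with knowledge of both $D$ and $P$. For example, for the first-order Sobolev space on an interval and $\beta=1$, the exact rate is $n^{-\min\{2/3,\,q\}}$.

The loss below $q_*$ has a simple explanation. As $\lambda$ decreases, the minimizer starts to fit a fixed proportion of the noise before its bias has become small. It thus skips the useful part of the ridge regression path. Part *ii)* locates this transition up to a constant factor. Note that our lower bounds concern independent data and $s=p$; we do not claim that Theorem 2 is sharp for each individual process or kernel that it covers.

## 3 Proofs of the Upper Bounds

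We write $\ell_h(x,y):=L(y,h(x))-L(y,f_P^*(x))$ and $\mathcal E_D(h):=\mathbb E_D\ell_h$. A tilde denotes clipping at $\pm4M$. We fix an orthonormal basis of $H$ and let $H_d$ be the span of its first $d$ elements. We identify $H_d$ with $\mathbb R^d$, so that $f(x)=\langle f,\phi(x)\rangle$ for $f\in H_d$, where $\phi(x)$ collects the values of these elements at $x$.

The first lemma is deterministic.

**Lemma 7** *Let $\nu$ be a distribution on $X$, $\varepsilon\in(0,1)$, and $\theta,\rho>0$. Let $\pi$ be the Gaussian measure $N(0,\frac\theta{2\rho}\mathrm{Id})$ on $H_d$, and put*

$$Z(h):=(1-\varepsilon)\|h-f_P^*\|_{L_2(\nu)}^2-\mathcal E_D(h),\qquad U:=\ln\int e^{Z(\tilde g)/\theta}\,d\pi(g).$$

*For a positive semidefinite $d\times d$ matrix $S$, put $N_S:=\operatorname{tr}S(S+\rho)^{-1}$ and $v_S(x):=\frac\theta2\langle\phi(x),(S+\rho)^{-1}\phi(x)\rangle$. Then, for all such $S$ and all $f\in H_d$,*

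$$\begin{aligned}(1-\varepsilon)\|\widehat f-f_P^*\|_{L_2(\nu)}^2\le{}&\mathcal E_D(f)+\rho\|f\|_H^2+\frac\theta2\big(\ln\det(\mathrm{Id}+S/\rho)-N_S\big)\\&+\mathbb E_D\min\{v_S,25M^2\}+\theta U.\end{aligned}$$

**Proof:** Let $Q:=N(f,\frac\theta2(S+\rho)^{-1})$. The Donsker–Varadhan inequality gives

$$\int Z(\tilde g)\,dQ(g)\le\theta\,\mathrm{KL}(Q,\pi)+\theta U,$$

and the formula for the relative entropy of two Gaussian measures gives

$$\theta\,\mathrm{KL}(Q,\pi)=\rho\|f\|_H^2+\frac\theta2\big(\ln\det(\mathrm{Id}+S/\rho)-N_S\big).$$

Under $Q$, the value $g(x)$ is symmetric about $f(x)$ and has variance $v_S(x)$. Clipping does not increase the loss, and $L(y,\tilde g(x))\le25M^2$. Therefore

$$\int L(y,\tilde g(x))\,dQ(g)\le L(y,f(x))+\min\{v_S(x),25M^2\}.$$

Next, for $t,\zeta\in\mathbb R$ and $|w|\le M$ we have

$$\tfrac12\big(\widetilde{t+\zeta}-w\big)^2+\tfrac12\big(\widetilde{t-\zeta}-w\big)^2\ge(\widehat t-w)^2.$$

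Indeed, if neither $t+\zeta$ nor $t-\zeta$ is clipped, the left side equals $(t-w)^2+\zeta^2$. Otherwise it is at least $9M^2/2$, while the right side is at most $4M^2$. By symmetry we obtain

$$\int\|\tilde g-f_P^*\|^2_{L_2(\nu)}\,dQ(g)\ge\|\widehat f-f_P^*\|^2_{L_2(\nu)}.$$

Combining these estimates proves the lemma. ∎

Definition 1 enters only through the following consequence.

**Lemma 8** *Let $D$ be an $(m,\kappa)$-sample. Suppose that $\mathbb E_Pu=0$, $\|u\|_\infty\le V$, and $\mathbb E_Pu^2\le Vw$ for some $V>0$ and $w\ge0$. Then, for $\varepsilon\in(0,1]$ and $t>0$,*

$$\Pr\Big(\mathbb E_Du\ge\varepsilon w+\frac{2Vt}{\varepsilon m}\Big)\le\kappa e^{-t}.$$

*For bounded $h$, this applies to $u=\pm(\ell_h-\mathcal E(h))$ with $w=\mathcal E(h)$ and any $V\ge(\|h\|_\infty+3M)^2$.*

**Proof:** Let $T:=\varepsilon w+2Vt/(\varepsilon m)$. Then $\mathbb E_Pu^2+\|u\|_\infty T\le2VT/\varepsilon$, so Definition 1 bounds the probability by $\kappa\exp(-\varepsilon mT/(2V))\le\kappa e^{-t}$. The second assertion follows from $\ell_h=(h-f_P^*)(h+f_P^*-2y)$ and $-4M^2\le\ell_h\le(\|h\|_\infty+M)^2$. ∎

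**Proof of Theorem 2:** Put $\theta:=200M^2/(\varepsilon m)$ and $\Gamma(\rho):=\sum_i\ln(1+\mu_i/\rho)$. Comparing the sum with an integral, we get from (2)

$$\Gamma(\rho)\le c_p(a/\rho)^p.\tag{12}$$

We first fix $\rho,t>0$ and $d$, and apply Lemma 7 with $\nu=P_X$ and $S:=\mathbb E_P\,\phi\phi^\top$.

If $\|h\|_\infty\le4M$, Lemma 8 with $V=50M^2$ gives $\Pr(Z(h)/\theta\ge x)\le\kappa e^{-2x}$ for $x>0$. Hence $\mathbb Ee^{Z(h)/\theta}\le1+\kappa\le2\kappa$. By Fubini's theorem and Markov's inequality, $U\le t$ with probability at least $1-2\kappa e^{-t}$.

Now let $\bar v:=\min\{v_S,25M^2\}$, so that $\mathbb E_P\bar v\le\theta N_S/2$. We apply Lemma 8 to $\bar v-\mathbb E_P\bar v$, with $V=25M^2$, $w=\mathbb E_P\bar v$, and $1$ in place of $\varepsilon$. It shows that $\mathbb E_D\bar v\le\theta N_S+\theta t/4$ with probability at least $1-\kappa e^{-t}$.

The matrix $S$ is a compression of the covariance operator on $H$, whose non-zero eigenvalues are the $\mu_i$. Thus $N_S\le\ln\det(\mathrm{Id}+S/\rho)\le\Gamma(\rho)$. Consequently, with probability at least $1-3\kappa e^{-t}$, all $f\in H_d$ satisfy

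$$(1-\varepsilon)\mathcal E(\widehat f)-\mathcal E_D(f)\le\rho\|f\|_H^2+\theta\,\Gamma(\rho)+\tfrac54\theta t.\tag{13}$$

The events that (13) holds on $H_d$ decrease with $d$, and both sides of (13) are continuous on $H$. So (13) holds on all of $H$ with the same probability bound.

For $j=1,2,\dots$ we use (13) with $\rho_j:=a(c_p/j)^{1/p}$ and $t=\tau+j$. The total failure probability is at most $3\kappa e^{-\tau}/(e-1)\le2\kappa e^{-\tau}$. Since $\Gamma(\rho_j)\le j$ by (12), the right side of (13) is at most

$$\rho_j\|f\|_H^2+3\theta j+2\theta\tau .$$

Given $f$, define $x\ge0$ by $3\theta x^{1+1/p}=ac_p^{1/p}\|f\|_H^2$, and take $j:=\lfloor x\rfloor+1$. The last display is then at most $6\theta x+5\theta\tau=\lambda_*\|f\|_H^{q_*}+5\theta\tau$. The left side of (13) also never exceeds $8M^2$. Therefore the random variable

$$Y:=\sup_{f\in H}\Big((1-\varepsilon)\mathcal E(\widehat f)-\mathcal E_D(f)-\min\{8M^2,\lambda_*\|f\|_H^{q_*}\}\Big)$$

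satisfies $\Pr(Y>5\theta\tau)\le2\kappa e^{-\tau}$ for all $\tau\ge1$. In particular, $\mathbb EY\le10\kappa\theta$.

By the definitions of $\Psi_q$ and $f_{D,\lambda}$, we have for all $q$ and $\lambda$

$$\begin{aligned}(1-\varepsilon)\mathcal E(\widehat f_{D,\lambda})&\le\lambda\|f_{D,\lambda}\|_H^q+\mathcal E_D(f_{D,\lambda})+\Psi_q(\lambda)+Y\\&\le\lambda\|f_0\|_H^q+\mathcal E_D(f_0)+\Psi_q(\lambda)+Y.\end{aligned}$$

Taking expectations and then the infimum over $f_0$ gives (7). By Lemma 8, with probability at least $1-\kappa e^{-\tau}$,

$$\mathcal E_D(f_0)\le(1+\varepsilon)\mathcal E(f_0)+\frac{(4\|f_0\|_\infty^2+36M^2)\tau}{\varepsilon m}.$$

Together with $Y\le5\theta\tau$, this gives (6). ∎

**Proof of Corollary 3:** Let $f_\rho$ attain $A_2(\rho)$. By (5), $\mathcal E(f_\rho)\le c_0\rho^\beta$ and $\|f_\rho\|_H^2\le c_0\rho^{\beta-1}$. For any $\lambda>0$, the choice $f_0:=f_\rho$ with $\rho:=\lambda^{\alpha/\beta}$ therefore gives

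$$A_q(\lambda)\le\lambda\|f_0\|_H^q+\mathcal E(f_0)\le(c_0^{q/2}+c_0)\lambda^\alpha.\tag{14}$$

For the stated choices of $\lambda$ we have $\lambda^\alpha\sim m^{-\gamma}$, and (8) or (9) gives $\Psi_q(\lambda)\le Km^{-\gamma}$. The first assertion now follows from (7).

If (3) holds, the two bounds on $f_\rho$ imply $\|f_\rho-f_{2\rho}\|_\infty\le K\rho^{(\beta-s)/2}$. Moreover, $\|f_\rho\|_\infty\le\sqrt{c_0}$ for $\rho\ge1$. For $s<\beta$, summing a geometric series shows that $\sup_\rho\|f_\rho\|_\infty\le K$; a similar bound is used in [5]. It remains to apply (6) with $\tau m^{1-\gamma}$ in place of $\tau$. ∎

**Proof of Theorem 4:** Note that $f^*$ is the regression function of $P$. We apply Lemma 7 with $\nu=\bar\nu$, $\varepsilon=1/2$, and $\theta=30M^2/n$.

Let $\omega:=1/(30M^2)$, $\|h\|_\infty\le4M$, and $g:=h-f^*$. Hoeffding's lemma and $\omega g^2\le5/6$ give

$$\mathbb E\big(e^{-\omega\ell_h(z_i)}\,\big|\,z_1,\dots,z_{i-1},x_i\big)\le e^{-\frac{14}{15}\omega g(x_i)^2}\le1-\tfrac\omega2g(x_i)^2.$$

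The conditional expectation given $z_1,\dots,z_{i-1}$ is thus at most $\exp(-\frac\omega2\int g^2d\nu_i)$. Successive conditioning yields $\mathbb Ee^{Z(h)/\theta}\le1$, and hence $\Pr(U>t)\le e^{-t}$.

This time we choose $S:=\mathbb E_D\phi\phi^\top$. Then $\mathbb E_Dv_S=\theta N_S/2$, and $\ln\det(\mathrm{Id}+S/\rho)$ increases with $d$ to $\Gamma_D(\rho):=\ln\det(\mathrm{Id}+G/(n\rho))$. We pass from $H_d$ to $H$ as before and take a union bound over $\rho=2^{-j}$ with $t=\tau+j$. For every $\tau>0$ we find that, with probability at least $1-e^{-\tau}$, all $j\ge1$ and $f\in H$ satisfy

$$\tfrac12\|\widehat f-f^*\|^2_{L_2(\bar\nu)}\le\mathcal E_D(f)+2^{-j}\|f\|_H^2+\tfrac\theta2\big(\Gamma_D(2^{-j})+2j\big)+\theta\tau.$$

The pair $(J,f_{D,2^{-J}})$ minimizes the right side. Concavity of $\ln\det$ and monotone convergence give $\mathbb E\Gamma_D(\rho)\le\Gamma(\rho)$. Hence, for every $j\ge1$,

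$$\tfrac12\mathbb E\|\widehat f_{D,2^{-J}}-f^*\|^2_{L_2(\bar\nu)}\le A_2(2^{-j})+\tfrac\theta2\big(\Gamma(2^{-j})+2j+2\big).$$

Now use (5) and (12) with $2^{-j}\sim n^{-1/(\beta+p)}$. ∎

## 4 Proof of the Lower Bound

In this section the assumptions of Theorem 5 are in force, and $\delta\in(0,1)$ is fixed. Constants may depend on $k,\nu,M,\beta,q,\delta$, and the value of $K$ may change from line to line. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $s_i(\cdot)$ for the $i$th largest singular value. We use three known results.

- **Mercer expansion** [23]. The functions $\sqrt{\mu_i}e_i$ are orthonormal in $H$, and $\langle f,e_i\rangle_{L_2(\nu)}=\mu_i\langle f,e_i\rangle_H$ for $f\in H$. For $x,x'$ outside a $\nu$-null set, $k(x,x')=\sum_i\mu_ie_i(x)e_i(x')$.
- **Talagrand's inequality** [13, Corollary 4.10]. If $\xi$ is a vector of independent random signs and $F$ is convex and $\sigma$-Lipschitz, then $\Pr(|F(\xi)-\operatorname{med}F|\ge\sigma t)\le4e^{-t^2/16}$.
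- **Rudelson's inequality** [20, Theorem 3.1]. Let $v_1,\dots,v_n$ be independent copies of a random vector $v$ with $\|v\|^2\le V$ and $\|\mathbb E\,v\otimes v\|\le1$. Then $\mathbb E\|\frac1n\sum_iv_i\otimes v_i-\mathbb E\,v\otimes v\|\le K_0\sqrt{V\ln n/n}$, provided that the right side is less than 1. The constant $K_0$ is absolute, so the inequality extends to separable Hilbert spaces.

We begin with the singular values of kernel matrices.

**Lemma 9** *There are an integer $\Lambda\ge1$ and a constant $c_1>0$ such that the following holds whenever $j\ge1$ and $N:=\Lambda j\le n$. Let $x_1,\dots,x_n,x_1',\dots,x_N'$ be independent with distribution $\nu$, and let $G':=(k(x_i',x_l))_{i\le N,\,l\le n}$. Then, with probability at least $1-4\delta$,*

$$s_j(G)\ge c_1nj^{-1/p},\qquad s_{2j}(G)\le c_1^{-1}nj^{-1/p},\qquad s_{3j}(G')\ge c_1\sqrt{nN}\,j^{-1/p}.$$

**Proof:** Splitting the Mercer expansion after $j$ terms gives positive semidefinite matrices with

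$$G=G_1+G_2,\qquad\operatorname{rank}G_1\le j,\qquad\mathbb E\operatorname{tr}G_2\le Knj^{1-1/p}.\tag{15}$$

Since $s_{2j}(G)\le s_j(G_2)\le\operatorname{tr}G_2/j$, the second estimate holds with probability at least $1-\delta$ by Markov's inequality.

Now let $d:=\Lambda_1j$ for an integer $\Lambda_1\ge6$. Put $T:=\operatorname{diag}(\mu_1,\dots,\mu_d)$, $\Phi:=(e_l(x_i))_{i\le n,\,l\le d}$, and $\Phi':=(e_l(x_i'))_{i\le N,\,l\le d}$. The matrix $\Delta:=G'-\Phi'T\Phi^\top$ satisfies

$$\mathbb E\,s_j(\Delta)^2\le\frac{\mathbb E\|\Delta\|_F^2}j=\frac{nN}j\sum_{i>d}\mu_i^2\le KnN\Lambda_1^{1-2/p}j^{-2/p}.$$

We fix $\Lambda_1$ so large that $s_j(\Delta)\le\sqrt{nN}\mu_{6j}/4$ with probability at least $1-\delta$.

Applying (3) to $\sum_{l\le d}e_l(x)e_l$ shows that $\sum_{l\le d}e_l(x)^2\le C^2\mu_d^{-p}\le Kd$ for all $x$. Hence $\mathbb E\|\Phi^\top\Phi/n-\mathrm{Id}\|_F^2\le Kd^2/n$. The expected number of eigenvalues of $\Phi^\top\Phi/n$ below $1/2$ is therefore at most $4K\Lambda_1^2j/\Lambda$, and the same bound holds for $\Phi'^\top\Phi'/N$. We fix $\Lambda$ so large that both numbers are at most $j$ with probability at least $1-2\delta$.

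On this event, $|\Phi u|\ge\sqrt{n/2}\,|u|$ on a subspace of codimension at most $j$. By the max-min principle, $s_i(\Phi B)\ge\sqrt{n/2}\,s_{i+j}(B)$ for every matrix $B$ with $d$ rows. The same holds for $\Phi'$ with $N$ in place of $n$. Using this twice, together with Weyl's inequality, we get

$$s_j(G)\ge s_j(\Phi T\Phi^\top)\ge\tfrac n2\mu_{3j},\qquad s_{3j}(G')\ge s_{4j}(\Phi'T\Phi^\top)-s_j(\Delta)\ge\tfrac14\sqrt{nN}\,\mu_{6j}.$$

The assertion follows from $\mu_i\sim i^{-1/p}$. ∎

From now on the labels have the form

$$y_i=f^*(x_i)+\sigma\xi_i,\qquad\sigma:=M/2,\qquad\|f^*\|_\infty\le M/2,\tag{16}$$

where the $\xi_i$ are independent random signs, independent of the inputs. We write $y:=(y_i)_{i\le n}$ and let $g_\rho$ be the minimizer of $\rho\|f\|_H^2+\mathcal R_{L,D}(f)$. At a solution $f\neq0$ of (1) the objective is differentiable, and its derivative vanishes. This shows that

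$$f=g_\rho\quad\text{with}\quad\rho=\tfrac q2\lambda\|f\|_H^{q-2},\tag{17}$$

a relation also used in [3]. Since this $\rho$ is random, we need a lower bound that holds along the whole path.

**Lemma 10** *There is a $c_2>0$ such that the following holds for all large $n$, all integers $j$ with $(\ln n)^2\le j\le n/\Lambda$, and all models (16). With probability at least $1-10\delta$,*

$$\mathcal E(\widehat g_\rho)\ge c_2\,j/n\qquad\text{for all }\rho\in(0,j^{-1/p}].$$

**Proof:** We draw $N=\Lambda j$ further inputs $x_i'$, independently of $D$. For a constant $\eta\in(0,1/3]$ to be chosen, let $\mathcal B$ be the event that some $\rho\in(0,j^{-1/p}]$ satisfies

$$\frac1N\sum_{i=1}^N\big(\widehat g_\rho(x_i')-f^*(x_i')\big)^2\le\eta^2M^2\frac jn.\tag{18}$$

If $D$ violates the assertion for $c_2:=\eta^2M^2/2$, then $\Pr(\mathcal B\,|\,D)\ge1/2$ by Markov's inequality. It thus suffices to prove $\Pr(\mathcal B)\le5\delta$. To this end, we fix inputs for which the estimates of Lemma 9 hold and show that the conditional probability of $\mathcal B$ is at most $\delta$.

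*Step 1: Removing the clipping.* Put

$$B_\rho:=\sqrt{n/N}\,G'(G+n\rho)^{-1},\qquad w:=\sqrt{n/N}\,(f^*(x_i'))_{i\le N},$$

so that $B_\rho y=\sqrt{n/N}\,(g_\rho(x_i'))_{i\le N}$. We have $\sqrt{n/N}\,s_{3j}(G')\le s_j(B_\rho)\,s_{2j}(G+n\rho)$, and therefore

$$s_j(B_\rho)\ge c_3:=c_1^2/(1+c_1),\qquad0<\rho\le j^{-1/p}.$$

Call $I\subset\{1,\dots,N\}$ *large* if it omits at most $4\eta^2j$ indices. Let $B_{\rho,I}$ and $w_I$ consist of the rows indexed by $I$. For large $I$, at least $j/2$ singular values of $B_{\rho,I}$ are at least $c_3$.

Every index with $|g_\rho(x_i')|>M$ contributes at least $M^2/4$ to the sum in (18). Since $N\le n$, inequality (18) implies that the remaining indices form a large set $I$, and that

$$|B_{\rho,I}\,y-w_I|\le\eta M\sqrt j.\tag{19}$$

*Step 2: Discretizing the path.* Fix a large $I$. Let $W:=(B_{\rho,I},-\mathrm{Id})$, and let $\Pi_{\rho,I}:=W^\top(WW^\top)^{-1}W$ be the orthogonal projection onto its row space. We define

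$$F_{\rho,I}(\xi):=|\Pi_{\rho,I}(y,w_I)|=\big|(\mathrm{Id}+B_{\rho,I}B_{\rho,I}^\top)^{-1/2}(B_{\rho,I}\,y-w_I)\big|.$$

Then (19) implies $F_{\rho,I}(\xi)\le\eta M\sqrt j$.

Multiplying $W$ by $\det(G+n\rho)$ leaves $\Pi_{\rho,I}$ unchanged and turns the entries of $W$ into polynomials in $\rho$ of degree at most $n$. By Cramer's rule, every entry of $\Pi_{\rho,I}$ is a quotient of polynomials of degree at most $2n^2$, with no pole in $(0,\infty)$. Such an entry has values in $[-1,1]$, and unless it is constant it takes each value at most $2n^2$ times. Its total variation is hence at most $4n^2$.

There are at most $4n^2$ entries, so the curve $\rho\mapsto\Pi_{\rho,I}$ has length at most $16n^4$ in the operator norm. Consequently, there is a set $\mathcal N_I\subset(0,j^{-1/p}]$ of at most $18n^5/\eta$ points such that every $\Pi_{\rho,I}$ with $\rho\le j^{-1/p}$ is within $\eta/\sqrt n$ of some $\Pi_{\rho',I}$ with $\rho'\in\mathcal N_I$. This set does not depend on $\xi$. Since $|(y,w_I)|\le2M\sqrt n$, the event $\mathcal B$ implies

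$$F_{\rho,I}(\xi)\le3\eta M\sqrt j\quad\text{for some large }I\text{ and some }\rho\in\mathcal N_I.\tag{20}$$

*Step 3: The union bound.* Each $F=F_{\rho,I}$ is convex and $\sigma$-Lipschitz in $\xi$. By Step 1,

$$\mathbb E_\xi F^2\ge\sigma^2\sum_i\frac{s_i(B_{\rho,I})^2}{1+s_i(B_{\rho,I})^2}\ge16c_4^2\sigma^2j,$$

where $c_4>0$ depends only on $c_3$. Talagrand's inequality gives $\mathbb E_\xi(F-\operatorname{med}F)^2\le64\sigma^2$. For large $n$ we thus have $\operatorname{med}F\ge2c_4\sigma\sqrt j$, and a second application yields

$$\Pr\nolimits_\xi\big(F\le c_4\sigma\sqrt j\big)\le4e^{-c_4^2j/16}.$$

The number of large sets is at most $(e\Lambda/(4\eta^2))^{4\eta^2j}$. We choose $\eta\le c_4/6$ so small that this is at most $e^{c_4^2j/32}$. Then (20) has probability at most $72n^5\eta^{-1}e^{-c_4^2j/32}$. As $j\ge(\ln n)^2$, this is at most $\delta$ for large $n$. ∎

**Proof of Theorem 5:** Let $b\in(0,1]$ be a constant with $bC_\beta\le M/2$, to be fixed below. Throughout, $c$ is sufficiently small and $n$ is sufficiently large. Let $l$ be the largest index with $b^2\mu_l^\beta\ge r$. Since $\mu_l\le K\mu_{l+1}$, we have

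$$r^{1/\beta}\le\mu_l\le Kr^{1/\beta},$$

where the last constant depends on $b$. Let $P$ be given by (16) with $f^*:=\sqrt r\,e_l$. Then $\|f^*\|_\infty\le bC_\beta\le M/2$. Comparing with the functions $0$ and $f^*$, we see that

$$A_2(\lambda)\le r\min\{1,\lambda/\mu_l\}\le r(\lambda/\mu_l)^\beta\le\lambda^\beta,$$

and so $P\in\mathcal P$. None of the events used below depends on $\lambda$.

*Step 1: An accurate solution fits little noise.* Put $j:=\lceil nr\rceil$, $\rho_1:=j^{-1/p}$, and $S_\rho:=G(G+n\rho)^{-1}$. The range of $r$ ensures that $(\ln n)^2\le j\le n/\Lambda$. By (15),

$$\mathbb E\operatorname{tr}S_{\rho_1}\le j+\frac{\mathbb E\operatorname{tr}G_2}{n\rho_1}\le Kj.$$

It follows that $\mathbb E\,y^\top S_{\rho_1}y\le nr+K\sigma^2j$. So $y^\top S_{\rho_1}y\le c_5nr$ with probability at least $1-\delta$, where $c_5$ does not depend on $b$.

We assume this event and that of Lemma 10. Let $\lambda>0$, and let $f$ be a solution of (1) with

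$$\mathcal E(\widehat f)<\min\{c_2,1/16\}\,r.\tag{21}$$

Since $\mathcal E(0)=r$, we have $f\ne0$. By (17) and Lemma 10, $f=g_\rho$ for some $\rho>\rho_1$. The values of $f$ at the inputs form the vector $S_\rho y$, and $S_\rho^2\preceq S_\rho\preceq S_{\rho_1}$. Hence

$$\mathbb E_Df^2\le c_5r,\qquad\mathcal R_{L,D}(0)-\mathcal R_{L,D}(f)\le2c_5r.\tag{22}$$

*Step 2: The upper bound on $\lambda$.* Let $\Sigma$ be the covariance operator on $H$, and put $v:=(\Sigma+\mu_l)^{-1/2}k(x,\cdot)$ with $x\sim\nu$. By (3),

$$\|v\|_H^2=\sup_{g\ne0}\frac{g(x)^2}{\|g\|_{L_2(\nu)}^2+\mu_l\|g\|_H^2}\le C^2\mu_l^{-p}\le C^2n^{\frac p{\beta+p}}(\ln n)^{\frac p\beta}.$$

By Rudelson's and Markov's inequalities, the sample average of $v\otimes v$ is within $1/2$ of its mean with probability at least $1-\delta$. On this event,

$$\|g\|_{L_2(\nu)}^2\le2\,\mathbb E_Dg^2+\mu_l\|g\|_H^2,\qquad g\in H.$$

Suppose that $\mu_l\|f\|_H^2<r/4$. Then $\langle f,e_l\rangle_{L_2(\nu)}\le\sqrt r/2$, and (22) gives $\|f\|_{L_2(\nu)}^2\le(2c_5+1)r$. Using $|f-\widehat f|\le f^2/M$ and $\sqrt r\|e_l\|_\infty\le bC_\beta$, we obtain

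$$\langle\widehat f,e_l\rangle_{L_2(\nu)}\le\sqrt r\Big(\frac12+\frac{bC_\beta(2c_5+1)}M\Big).$$

We now fix $b$ so that the right side is at most $3\sqrt r/4$. Then $\mathcal E(\widehat f)\ge r/16$, which contradicts (21). Hence $\mu_l\|f\|_H^2\ge r/4$. Comparing $f$ with $0$ in (1) and using (22), we find

$$\lambda\Big(\frac r{4\mu_l}\Big)^{q/2}\le\lambda\|f\|_H^q\le2c_5r.$$

Since $\mu_l\le Kr^{1/\beta}$, this gives $\lambda\le Kr^{1/\alpha}$.

*Step 3: The lower bound on $\lambda$.* Let $c_6$ be a large constant, and let $J$ be a fixed integer with $c_6nr\le J\le n/\Lambda$. Let $Q$ be the orthogonal projection onto the span of $J$ leading eigenvectors of $G$. Given the inputs, $|Q\xi|^2$ has mean $J$ and variance at most $2J$. By Chebyshev's inequality, Markov's inequality, and Lemma 9, we have with probability at least $1-6\delta$

$$J/4\le|Q\xi|^2\le4J,\qquad\mathbb E_D(f^*)^2\le r/\delta,\qquad s_J(G)\ge c_1nJ^{-1/p}.$$

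We choose $c_6$ so large that $nr/\delta\le\sigma^2J/16$ and $2c_5r\le\sigma^2J/(32n)$. Then $\sigma\sqrt J/4\le|Qy|\le3\sigma\sqrt J$.

Let $h\in H$ be the function of minimal norm whose values at the inputs form the vector $Qy$. It satisfies

$$\|h\|_H^2\le\frac{|Qy|^2}{s_J(G)}\le Kn^{1/p}\Big(\frac Jn\Big)^{2/q_*},\qquad\mathcal R_{L,D}(0)-\mathcal R_{L,D}(h)=\frac{|Qy|^2}n\ge\frac{\sigma^2J}{16n}.$$

Comparing $f$ with $h$ in (1) and using (22), we get

$$\lambda\|h\|_H^q\ge\mathcal R_{L,D}(f)-\mathcal R_{L,D}(h)\ge\frac{\sigma^2J}{32n}.$$

Therefore $\lambda\ge K^{-1}n^{-q/(2p)}(J/n)^{1-q/q_*}$. Since $r\le c$, both $J=\lceil c_6nr\rceil$ and $J=\lfloor n/\Lambda\rfloor$ are admissible. Together they give the left inequality in (11).

The events we used fail with total probability at most $24\delta$. Replacing $\delta$ by $\delta/24$ completes the proof. ∎

**Proof of Corollary 6:** For $q>q_*$, put $V(\lambda):=\lambda^\alpha+(\lambda^{2p}n^q)^{-1/(q-2p+pq)}$. The first summand increases with $\lambda$, the second decreases, and both equal $n^{-\gamma}$ at $\lambda=n^{-\gamma/\alpha}$. Hence $V(\lambda)\ge n^{-\gamma}$.

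For $q\le q_*$, let $c$ be the constant of Theorem 5. Put $V(\lambda):=\lambda^\alpha$ if $\lambda\ge cn^{-q/(2p)}$, and $V(\lambda):=\infty$ otherwise. Then $V(\lambda)\ge c^\alpha n^{-\gamma}$.

The upper bounds in *i)* and *ii)* follow from (7), (8), (9), (14), and $\mathcal E(\widehat f)\le4M^2$. The term of order $1/n$ in (7) is absorbed, because $\gamma<1$.

For the lower bounds, note that $q/q_*-1=(q-2p+pq)/(2p)$. In both cases, (11) therefore implies $r\ge c'V(\lambda)$ for a constant $c'>0$. Given $\lambda$, we apply Theorem 5 with $r:=\min\{c,c'V(\lambda)/2\}$. This is admissible for large $n$, since $\gamma\le\beta/(\beta+p)$. As (11) fails, we have $\mathcal E(\widehat f_{D,\lambda})>cr$ with probability at least $1-\delta$. Taking $\delta=1/2$ proves *i)* and *ii)*.

For *iii)*, we take $r:=\min\{c,c'\inf_\lambda V(\lambda)/2\}$, which is at least a constant multiple of $n^{-\gamma}$. For this $r$, condition (11) fails for all $\lambda>0$ at once. ∎
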